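# A Short Proof of Ranking Consistency for Gini Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the exponential deviation and ranking bounds for the Gini correlation screening of Zhang, Liu, Zhang and Wang. We assume that the predictors are continuous, that the response has an exponential moment and, for ranking, that a positive gap separates active from inactive predictors. Adding terms that cancel in pairs turns the sample Gini covariance into an average of $n$ conditionally unbiased sample means, so no representation theorem for U-statistics is needed. The original statement places the moment condition on the predictors and is false in that form. For a fixed distribution, we show that the condition on the response is necessary for the deviation bound. For a fixed integrable response, ranking consistency still holds if $\log p=o(n)$ and the gap stays away from zero.

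**Keywords** Gini covariance; feature screening; ranking consistency; exponential inequality

**2000 MR Subject Classification** 62G20; 60E15

## 1 Introduction

When the number $p$ of predictors far exceeds the sample size $n$, a common first step is to rank the predictors by a marginal measure of association with the response. Fan and Lv [2] used the Pearson correlation for this purpose, and Li et al. [6] used Kendall's tau. Zhang, Liu, Zhang and Wang [12] proposed Gini correlation screening (GCS), which uses the numerator of the Gini correlation of Schechtman and Yitzhaki [10]. Their main result, [12, Theorem 2.2], says that outside an event of probability $O(pe^{-cn})$ all the sample Gini covariances are accurate and every active predictor outranks every inactive one.

The difficulty is that a sample Gini covariance is a sum over overlapping pairs of observations. The proof in [12] follows the scheme of Zhu et al. [13]. It invokes Hoeffding's representation [4, Section 5] of a U-statistic as an average, over $n!$ permutations, of means over disjoint blocks. It then bounds a Taylor remainder by the Cauchy–Schwarz inequality and a fourth moment, and takes a parameter sufficiently small. The simplest earlier route known to us is the version of this blocking argument in Pitcan [9, Lemma 3.1 and Theorem 4.4], together with a check that the kernels are uniformly sub-exponential.

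In this paper we do not look for disjoint pairs. We keep the double sum that defines the statistic and add $g(x_i)-g(x_k)$ to its $(i,k)$ term. The total is unchanged. For the right $g$, the terms with a common index $k$ are independent given $x_k$, and their conditional mean is exactly the population value. This observation replaces the permutation representation. One inequality for the exponential series then gives the bound in the form used in [12], with an explicit constant and no optimization.

The remaining ingredients are classical. The function $g$ is a first-order projection in the sense of Hoeffding [3]. The exponential Markov inequality and the series comparison belong to the method of Bernstein and Chernoff [1]. The use of convexity on an average of dependent means is from [4], and the passage from deviations to ranking is from [12, 13]. We have not seen the cancellation used for this purpose, although so elementary a device may have appeared elsewhere. Other ways of handling the dependence include edge colorings (Ke [5]), fractional matchings (Wang, Guo and Ramon [11]) and the entropy method (Maurer and Pontil [8]). Those methods are more general, and we do not claim sharper constants than they or blocking provide.

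One hypothesis of [12] must be corrected. The statistic sees the predictors only through their ranks, so the exponential moment must be required of the response rather than of the predictors.

Section 2 describes the procedure, states the main results and compares them with the statements in [12]. Section 3 shows that the correction is unavoidable and gives a result that holds without it. The theorems are proved in Section 4.

## 2 Gini Screening Procedure

We first fix notation and then state the results.

### 2.1 Gini Covariance and the Screening Rule

Let $Y$ be a response with $E|Y|<\infty$, and let $X_1,\dots,X_p$ be predictors with continuous distribution functions $F_1,\dots,F_p$. The data $(x_{i1},\dots,x_{ip},y_i)$, $1\le i\le n$, are independent copies of $(X_1,\dots,X_p,Y)$, with $n\ge2$. The law of $Y$ is fixed, while $p$ and the joint law may depend on $n$.

The Gini covariance and its estimator in [12] are
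$$
u_j=\operatorname{cov}(Y,F_j(X_j)),\qquad 
\tilde u_j=\binom n2^{-1}\sum_{i<k}\frac14(y_i-y_k)\operatorname{sgn}(x_{ij}-x_{kj}).
$$
Continuity gives $E\operatorname{sgn}(x-X_j)=2F_j(x)-1$ and $EF_j(X_j)=1/2$. Hence
$$
u_j=\frac12E\{y_1\operatorname{sgn}(x_{1j}-x_{2j})\},\qquad
\tilde u_j=\frac1{n(n-1)}\sum_{k=1}^n\sum_{i\ne k}\frac12\,y_i\operatorname{sgn}(x_{ij}-x_{kj}). \tag{2.1}
$$

GCS ranks the predictors by $|\tilde u_j|$. With threshold $a$, it selects
$$
\tilde{\mathcal A}_a=\{j:|\tilde u_j|>a\}.
$$
Let $\mathcal A$ and $\mathcal I$ be the sets of active and inactive indices. We use only that they are nonempty and partition $\{1,\dots,p\}$, so no regression model is assumed.

### 2.2 Theoretical Properties

We use the following conditions.

**C1.** $\nu:=\min_{j\in\mathcal A}|u_j|-\max_{j\in\mathcal I}|u_j|>0$.

**C2.** $E\exp(t_0|Y|)<\infty$ for some $t_0>0$.

**C3.** $\min_{j\in\mathcal A}|u_j|\ge Cn^{-\kappa}$ for some constants $C>0$ and $0<\kappa<1/2$.

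Under (C2), dominated convergence provides a constant $K>0$ such that
$$
E\exp\Big\{\frac{|Y|+3E|Y|}{2K}\Big\}\le2. \tag{2.2}
$$
For $\eta>0$ put
$$
s_\eta=\frac{\eta}{2K^2+\eta^2}\in(0,1/\eta),\qquad q(\eta)=1-\frac{\eta s_\eta}{2}\in(1/2,1).
$$
These numbers depend only on $\eta$ and $K$, and in particular not on $n$ or $p$.

**Theorem 2.1.** *Under (C2), for all $n\ge2$, all $p$ and all $\eta>0$,*
$$
P\Big(\max_{1\le j\le p}|\tilde u_j-u_j|\ge\eta\Big)\le 2p\,(1-\eta s_\eta/2)^{n-1}. \tag{2.3}
$$
*If (C1) also holds, then*
$$
P\Big(\max_{j\in\mathcal I}|\tilde u_j|<\min_{j\in\mathcal A}|\tilde u_j|\Big)\ge1-2p\,(1-\nu s_{\nu/2}/4)^{n-1}. \tag{2.4}
$$

**Theorem 2.2.** *Assume (C2).*

*(i) If (C1) holds and $a$ is the midpoint of $\max_{j\in\mathcal I}|u_j|$ and $\min_{j\in\mathcal A}|u_j|$, then*
$$
P(\tilde{\mathcal A}_a=\mathcal A)\ge1-2p\,q(\nu/2)^{n-1}.
$$
*The same bound holds for $P(\mathcal A\subset\tilde{\mathcal A}_a)$ at every smaller threshold, and for $P(\tilde{\mathcal A}_a\subset\mathcal A)$ at every larger one.*

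*(ii) If (C3) holds and $a\le Cn^{-\kappa}/2$, then*
$$
P(\mathcal A\subset\tilde{\mathcal A}_a)\ge1-2|\mathcal A|\exp\Big\{-\frac{C^2n^{1-2\kappa}}{32K^2+4C^2}\Big\}.
$$

The proofs treat one pair $(X_j,Y)$ at a time. Exchanging roles therefore gives the same results for $v_j=\operatorname{cov}(X_j,G(Y))$, provided that the distribution function $G$ of $Y$ is continuous and every $X_j$ satisfies (2.2) with a common $K$.

### 2.3 Relationship with the Original Statements

Since $n-1\ge n/3$, inequality (2.3) implies
$$
P\Big(\max_{1\le j\le p}|\tilde u_j-u_j|>\eta\Big)\le2p\exp\{n\log(1-\eta s_\eta/2)/3\},\qquad s_\eta\in(0,2/\eta). \tag{2.5}
$$
This is the first assertion of [12, Theorem 2.2], as it appears at the end of its proof. The printed statement contains an extra logarithm, which makes the right side exceed 1. The constant $s_\eta$ must be independent of $n$ for the assertion to have content.

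The second assertion has the lower bound $1-4p\exp\{n\log(1-s/4)/3\}$ for some $s\in(0,4/\nu)$. It follows from (2.4) with $s=\min(1,\nu)s_{\nu/2}$. The definition of $\nu$ is misprinted in [12], and the positive gap in (C1) is what the proof there uses. The growth condition in [12], that $p=o(e^{bn})$ for every $b>0$, is equivalent to $\log p=o(n)$. It is needed only to make the error bounds tend to zero.

The companion result [12, Theorem 2.3] states $\tilde{\mathcal A}\subset\mathcal A$ without specifying a threshold. Its proof concerns $\mathcal A\subset\tilde{\mathcal A}$ and uses a minimum in (C3) where a maximum is printed. Theorem 2.2 covers both inclusions.

The substantive difference is (C2). In its place, [12] assumes $\max_jE\exp(tX_j)<\infty$ for $0<t\le t_0$. We turn to this next.

## 3 Heavy-Tailed Responses

Condition (C2) cannot be weakened.

**Theorem 3.1.** *Fix $j$, and let the law of $(X_j,Y)$ be independent of $n$, with $F_j$ continuous and $E|Y|<\infty$. Suppose that for some positive $\eta$, $c$ and $C_0$,*
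$$
P(|\tilde u_j-u_j|>\eta)\le C_0e^{-cn}\quad\text{for all large }n.
$$
*Then (C2) holds.*

Thus, when the law of $(X_1,Y)$ is fixed and $\log p=o(n)$, Theorem 2.1 covers every case in which a bound of the form (2.5) is true. Consistency itself needs only a first moment.

**Theorem 3.2.** *Let the $F_j$ be continuous, let $Y$ have a fixed law with $E|Y|<\infty$, and let $\log p=o(n)$. Then $\max_j|\tilde u_j-u_j|\to0$ in probability. If also $\liminf_{n\to\infty}\nu>0$, then*
$$
P\Big(\max_{j\in\mathcal I}|\tilde u_j|<\min_{j\in\mathcal A}|\tilde u_j|\Big)\to1.
$$

For these two theorems and the example below, we rewrite (2.1) as
$$
\tilde u_j=\frac1n\sum_{i=1}^n w_{ij}y_i,\qquad w_{ij}=\frac1{2(n-1)}\sum_{k\ne i}\operatorname{sgn}(x_{ij}-x_{kj}), \tag{3.1}
$$
and note that $|w_{ij}|\le1/2$ and $|u_j|\le E|Y|/2$.

**Example 1.** Let $p=2$ and $Y=X_1+\varepsilon$. Take $X_1,X_2$ uniform on $(0,1)$ and $\varepsilon$ with the $t_3$ distribution, all three independent. Then $\mathcal A=\{1\}$, $u_1=1/12$ and $u_2=0$, and the conditions printed in [12] hold. By Theorem 3.1, no bound of the form (2.5) holds.

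The exponential ranking bound fails too. Let $n$ be odd, put $b=1+2E|\varepsilon|$, and consider three independent events:

- Observation 1 has the middle rank in the first predictor and the top rank in the second. This has probability $n^{-2}$.
- $\sum_{i\ge2}|\varepsilon_i|\le2nE|\varepsilon|$. This has probability at least $1/2$.
- $\varepsilon_1>2nb$. This has probability of order $n^{-3}$.

On their intersection, $w_{11}=0$, $w_{12}=1/2$, $y_1>2nb$ and $\sum_{i\ge2}|y_i|\le nb$. So (3.1) gives $|\tilde u_1|\le b/2<\tilde u_2$. The ranking is therefore wrong with probability at least a constant times $n^{-5}$.

## 4 Proofs of the Theorems

The proof of the main theorem uses only (2.1) and (2.2).

**Proof of Theorem 2.1.** Fix $j$ and omit it from the notation. Let
$$
g(x)=\tfrac12E\{Y\operatorname{sgn}(X-x)\}.
$$
Then $|g|\le E|Y|/2$, and $Eg(X)=u$ by (2.1). For $i\ne k$ put
$$
\xi_{ik}=\tfrac12y_i\operatorname{sgn}(x_i-x_k)-u+g(x_i)-g(x_k).
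$$
The $g$ terms of $\xi_{ik}$ and $\xi_{ki}$ cancel, so (2.1) gives
$$
(n-1)(\tilde u-u)=\frac1n\sum_{k=1}^n\sum_{i\ne k}\xi_{ik}. \tag{4.1}
$$
Given $x_k$, the variables $\xi_{ik}$, $i\ne k$, are independent with mean $g(x_k)-u+u-g(x_k)=0$. They satisfy $|\xi_{ik}|\le(|y_i|+3E|Y|)/2$.

Let $s=s_\eta$. Since $Ks\le1$, termwise comparison of the series gives
$$
e^{sz}\le1+sz+K^2s^2(e^{|z|/K}-1),\qquad z\in\mathbb R.
$$
By (2.2) and the relation $\eta=s(2K^2+\eta^2)$,
$$
E(e^{s\xi_{ik}}\mid x_k)\le1+K^2s^2=(1+s\eta)(1-s\eta/2)\le e^{s\eta}q(\eta).
$$
Markov's inequality, convexity of the exponential applied to (4.1), and conditional independence now yield
$$
P(\tilde u-u\ge\eta)\le Ee^{s(n-1)(\tilde u-u-\eta)}
\le\frac1n\sum_{k=1}^nE\prod_{i\ne k}E\big(e^{s(\xi_{ik}-\eta)}\mid x_k\big)\le q(\eta)^{n-1}.
$$
Replacing $Y$ by $-Y$ bounds the other tail. Hence
$$
P(|\tilde u_j-u_j|\ge\eta)\le2q(\eta)^{n-1},\qquad 1\le j\le p, \tag{4.2}
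$$
and summing over $j$ proves (2.3).

If $|\tilde u_j-u_j|<\nu/2$ for every $j$, then
$$
\max_{j\in\mathcal I}|\tilde u_j|<\max_{j\in\mathcal I}|u_j|+\frac\nu2=\min_{j\in\mathcal A}|u_j|-\frac\nu2<\min_{j\in\mathcal A}|\tilde u_j|. \tag{4.3}
$$
So (2.4) follows from (2.3) with $\eta=\nu/2$. □

**Proof of Theorem 2.2.** The middle quantity in (4.3) is the midpoint $a$, so (4.3) implies $\tilde{\mathcal A}_a=\mathcal A$. Since $\tilde{\mathcal A}_a$ shrinks as $a$ increases, (i) follows.

For (ii), take $\eta=Cn^{-\kappa}/2$. An active index $j$ is selected whenever $|\tilde u_j-u_j|<\eta$. Sum (4.2) over $j\in\mathcal A$ and use
$$
q(\eta)^{n-1}\le\exp\Big\{-\frac{(n-1)\eta^2}{4K^2+2\eta^2}\Big\}\le\exp\Big\{-\frac{C^2n^{1-2\kappa}}{32K^2+4C^2}\Big\},
$$
where the last step holds because $n-1\ge n/2$ and $\eta\le C/2$. □

**Proof of Theorem 3.1.** Omit $j$, and let $\mu$ be a median of $X$, so that $P(X<\mu)=P(X>\mu)=1/2$. Choose $\delta\in(0,1)$ with $\delta\log2<c$. Put $m=\lceil\delta n\rceil$, and take $n$ large enough that $m\le n-1$.

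Let $D$ be the event that all of $x_2,\dots,x_{m+1}$, and at least half of $x_{m+2},\dots,x_n$, lie below $\mu$. By symmetry, $P(D)\ge2^{-m-1}$. The event $D$ depends only on the signs of the $x_i-\mu$, and given these signs each $|y_i|$ has mean at most $2E|Y|$. By Markov's inequality conditional on $D$, the event
$$
D'=D\cap\Big\{\sum_{i\ge2}|y_i|\le4nE|Y|\Big\}
$$
has probability at least $2^{-m-2}$. It is independent of $(x_1,y_1)$.

On $D'\cap\{x_1>\mu\}$ we have $\sum_{k\ge2}\operatorname{sgn}(x_1-x_k)\ge m$, so $w_1\ge\delta/2$. By (3.1),
$$
|\tilde u-u|\ge\frac{\delta|y_1|}{2n}-\frac52E|Y|.
$$
The right side exceeds $\eta$ when $|y_1|>Ln$, where $L=(2\eta+5E|Y|)/\delta$. Therefore, for all large $n$,
$$
P(|Y|>Ln,\ X>\mu)\le2^{m+2}C_0e^{-cn}\le8C_0e^{-(c-\delta\log2)n}.
$$
Replacing $X$ by $-X$ only changes the sign of $\tilde u-u$, so the same bound holds with $X<\mu$. Thus $|Y|$ has an exponentially decreasing tail, which gives (C2). □

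**Proof of Theorem 3.2.** We truncate, as is common in the screening literature (see, for example, [7]), but at a level $M$ that does not depend on $n$. Write $Y=Y'+Y''$ with $Y'=YI(|Y|\le M)$, and split each $y_i$ in the same way.

The error $\tilde u_j-u_j$ is linear in the response. Since $Y'$ is bounded and $\log p=o(n)$, inequality (2.3) shows that the maximum over $j$ of the absolute contribution of $Y'$ tends to zero in probability. By (3.1), the absolute contribution of $Y''$ is at most
$$
\frac1{2n}\sum_{i=1}^n|y_i''|+\frac12E|Y''|.
$$
This variable is the same for every $j$ and has mean $E|Y''|$. Markov's inequality gives, for every $\eta>0$,
$$
\limsup_{n\to\infty}P\Big(\max_j|\tilde u_j-u_j|\ge2\eta\Big)\le\frac{E\{|Y|I(|Y|>M)\}}{\eta}.
$$
Letting $M\to\infty$ proves the first assertion. The second follows from (4.3). □
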